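\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\clip}{clip}

\title{Low-Bias Equilibrium Estimation without Condition Numbers:\\ A Smoothed Analysis of Matrix Games with Noisy Feedback}
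\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many noisy payoff samples are needed to estimate a Nash equilibrium (NE) of an $m_1\times m_2$ zero-sum game with bias $\eps$, meaning that the means of the estimated strategies have duality gap $\eps$. The known rate $1/\eps$ relies on identifying the support of an NE, and its constant depends on the support size, on gaps and on condition numbers. We remove these quantities for smoothed games, in which an arbitrary matrix with entries in $[-1,1]$ is perturbed by independent Gaussians of standard deviation $\rho\le1$. For $\eps\le\rho$ and sub-Gaussian feedback, $\Ot\big(\frac{m_1m_2}{\rho^3\eps}\big)$ non-adaptive samples and two linear programs give bias at most $\eps$ on average over the perturbation. The same strategies attain the value of the game with expected absolute error $\eps$, and $\Ot\big(\frac{m_1m_2}{\rho^6\eps^2}\big)$ samples give expected Euclidean distance $\eps$ from the NE. When $\rho$ is a small constant multiple of $1/\sqrt{\log (m_1m_2)}$, all three bounds are optimal up to logarithms among non-adaptive algorithms, and no adaptive algorithm with a fixed budget has a better exponent of $\eps$. The proofs rest on a structural theorem: the expected sensitivity of the NE of a smoothed game to random payoff errors is at most $\rho^{-3}$ times a polylogarithmic factor, however large its support is.
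\end{abstract}

\section{Introduction}\label{sec:intro}

A two-player zero-sum matrix game is the problem $\min_x\max_y x^\top Ay$, where $A$ is an $m_1\times m_2$ payoff matrix and $x,y$ are probability vectors \citep{vn}. If $A$ is known, a Nash equilibrium (NE) is found by a linear program (LP). If $A$ is seen only through noisy samples of its entries, strategies with duality gap $\eps$ cost of order $1/\eps^2$ samples, even in well-conditioned $2\times2$ games \citep{mjr}.

\citet{jz} proposed to ask for less. They require only that the \emph{mean} of the estimated strategy, over the sampling noise, be nearly optimal. This is the relevant requirement in the following two situations.

\paragraph{Application 1: One-shot play from private data.}
A defender or a seller computes a strategy $\wh x$ from its own data and draws one action from it. The opponent may know the game and the algorithm, but does not see the data. To this opponent the action has law $\E[\wh x]$. The most it can gain above the value of the game is therefore the sub-optimality gap of $\E[\wh x]$.

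\paragraph{Application 2: Many units facing one policy.}
The branches of a firm each estimate a strategy from their own records, and a competitor uses one policy against all of them. Independent errors average out across the branches, but their common bias does not.

\medskip
\citet{jz} give the sample bound
\begin{equation}\label{eq:jz}
\mathcal O\Big(\Big(\frac{m}{\sigma_0^2}+\frac{m}{\delta^2}\Big)\log\frac m\eps+\frac{(d^*)^{15/2}}{\sigma^3}\cdot\frac{\log(m/\eps)}{\eps}\Big),\qquad m=m_1m_2,
\end{equation}
for bias $\eps$. Their method first identifies the support of an NE and then repeatedly solves the linear system on it. Here $d^*$ is the support size, $\delta$ is a smallest nonzero gap between restricted LPs, $\sigma$ is the least singular value of the optimal basis, and $\sigma_0$ is a normalized least singular value over all full-rank candidate supports. They regard the dependence on $\sigma$ as inherent in LP resolving. Similarly, \citet{mjr} obtain the rate $1/\eps$ for a pair whose payoff is within $\eps$ of the value. Their bounds depend on gaps and cover games with two columns, and they leave larger games open.

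These results do not say whether the rate $1/\eps$ is of use in a large game. In an $n\times n$ Gaussian game about half of the actions are in the support \citep{jon}, so the factor $(d^*)^{15/2}$ alone is of order $n^{7.5}$. Some restriction on the game is unavoidable, since choosing between two actions whose payoffs differ by a few multiples of $\eps$ takes $1/\eps^2$ samples. The standard way to discount such coincidences is to perturb the instance slightly \citep{st}. This leads to the question of this paper.

\begin{center}
\emph{After a small random perturbation of an arbitrary game, do about $1/\eps$ samples per entry suffice for bias $\eps$, whatever the size of the game and of the support?}
\end{center}

\subsection{Main Results and Contributions}

The answer is yes. Let $A=\bar A+\rho G$, where $\bar A\in[-1,1]^{m_1\times m_2}$ is arbitrary and unknown, $G$ has independent standard Gaussian entries, and $\rho\le 1$. Put
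\[
\Lambda=\Lambda(\rho)=\frac1\rho\min\Big\{m_1,\,m_2,\,\frac1{\rho^2}\Big\}\le\frac1{\rho^3}.
\]
Table~\ref{tab} lists the results. Every error in it is averaged over the perturbation.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Target & Upper bound & Lower bound, & Lower bound,\\
 & (non-adaptive) & non-adaptive & adaptive\\
\hline
Bias $\eps$, in duality gap & $\Ot(m\Lambda/\eps)$ & $\Omega(m/(\rho\eps))$ & $\Omega(1/(\rho\eps))$\\
Payoff within $\eps$ of the value & $\Ot(m\Lambda/\eps)$ & $\Omega(m/(\rho\eps))$ & $\Omega(1/(\rho\eps))$\\
Euclidean distance $\eps$ from the NE & $\Ot(m\Lambda^2/\eps^2)$ & $\Omega(m/(\rho\eps)^2)$ & $\Omega(1/(\rho\eps)^2)$\\
\hline
\end{tabular}
\caption{Total number of samples, for a budget fixed in advance. The upper bounds hold for $\eps\le\rho\le1$. The lower bounds hold for $m_1\ge2$, $\rho\le(32\log 4m)^{-1/2}$ and $\eps\le c\rho$.}\label{tab}
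\end{table}

In Section~\ref{sec:sens} we prove the structural result behind the upper bounds. The NE is a discontinuous function of the payoff matrix, and between its jumps it involves the inverse of a possibly ill-conditioned basis. Theorem~\ref{thm:sens} shows that, under random payoff errors, the two effects together have expected size $\Lambda$, up to logarithms.

In Section~\ref{sec:alg} we apply this to estimation. Under Gaussian noise, the plain LP solution of the empirical matrix with $k$ samples per entry has bias $\Ot(\Lambda/k)$. The proof does not require it to find the correct support. Other noise, whose law may depend on $A$ and on the past, is first converted to Gaussian noise by rejection sampling. Section~\ref{sec:combine} combines the two steps.

Section~\ref{sec:lower} proves the lower bounds. They match the upper bounds for non-adaptive sampling, up to logarithms, when $1/\rho$ or $\min\{m_1,m_2\}$ is polylogarithmic. They also separate the two measures of bias used by \citet{jz}. On average over the perturbation, bias in duality gap has rate $1/\eps$, whereas bias in distance has rate $1/\eps^2$.

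Our guarantee is of a different kind from \eqref{eq:jz}, which is stated for each fixed matrix and can be smaller when the support is small and well conditioned. We do not determine the best exponent of $\rho$ in large games, or the best dimension factor under adaptive sampling.

\subsection{Other Related Works}

In the worst case, adaptive sampling gives duality gap $\eps$ with $\Ot((m_1+m_2)/\eps^2)$ samples; see \citet{gk} and the discussion in \citet{ito}. Our bound for the bias is smaller, up to logarithms, once $\eps<1/(\Lambda\min\{m_1,m_2\})$. Instance-dependent regret bounds under noisy feedback are given by \citet{ito}, \citet{mjr2} and \citet{zhang}. Limit laws for the empirical solution of a fixed LP are given by \citet{kmz}.

The closest work on smoothed games is by \citet{as}, whose model we use. They prove that, with high probability, the distance to the NE is at most $\mathrm{poly}(m,1/\rho)$ times the duality gap. This gives distance $\eps$ with $\mathrm{poly}(m,1/\rho)/\eps^2$ samples per entry. Their bound covers errors in every direction. We treat random errors only, and in exchange the dependence on $m$ per entry becomes polylogarithmic. \citet{bbhr} bound the Euclidean norm of equilibria in a family of smoothed bimatrix games. The value and the support of purely random games are studied by \citet{jon}, \citet{cm} and \citet{zhou}.

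Several of our tools are borrowed. Conditioning on the optimal solution through a change of variables follows \citet{st} and \citet{as}. Gaussian integration by parts is used by \citet{alst} to bound the curvature of a perturbed maximum, and by \citet{gr} to correct in-sample bias. In both, the noise enters a linear objective. Ours enters the constraint matrix, in which the value is neither convex nor concave. We also use sparse approximation of strategies \citep{alt} and an argument in the spirit of anti-concentration for Gaussian maxima \citep{cck}. The noise conversion combines rejection kernels \citep{bbh} with the Poisson estimator \citep{bprf}, much as \citet{ccdr} do for sampling.

\section{Preliminary}\label{sec:pre}

Let $\Delta_n$ be the probability simplex in $\R^n$. For $x\in\Delta_{m_1}$ and $y\in\Delta_{m_2}$, the value and the duality gap are
\[
V(A)=\min_{x'}\max_{y'}x'^\top Ay',\qquad \Gap_A(x,y)=\max_j(A^\top x)_j-\min_i(Ay)_i .
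\]
The duality gap is the sum of the two players' sub-optimality gaps. Lebesgue-almost every matrix $B$ has a unique NE (see, e.g., \citealp[Lemma C.1]{as}). We denote it by $z^*(B)=(x^*(B),y^*(B))$.

\begin{definition}
A random matrix is \emph{$\rho$-smoothed} if it has the form $A=\bar A+\rho G$, where $\bar A\in[-1,1]^{m_1\times m_2}$ is fixed and $G$ is standard Gaussian, that is, has independent $\cN(0,1)$ entries.
\end{definition}

The matrix $A$ is drawn once. A query of the entry $(i,j)$ returns $A_{ij}+\eta$, where
\begin{equation}\label{eq:noise}
\E[e^{\lambda\eta}\mid A,\text{ past}]\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\R .
\end{equation}
Unbiased observations with values in $[-1,1]$ satisfy \eqref{eq:noise}. The learner knows $\rho$, but not $\bar A$ or the law of the noise. An algorithm is \emph{non-adaptive} if it chooses its queries, possibly at random, before seeing any observation.

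\begin{definition}
The \emph{bias}, \emph{value error} and \emph{distance} of an estimate $(\wh x,\wh y)\in\Delta_{m_1}\times\Delta_{m_2}$ are
\[
\Bias=\E\Gap_A\big(\E[\wh x\mid A],\E[\wh y\mid A]\big),\quad
\Val=\E\big|\wh x^\top A\wh y-V(A)\big|,\quad
\Dist=\E\big\|(\wh x,\wh y)-z^*(A)\big\| .
\]
\end{definition}

In the bias, the gap is evaluated separately for each $A$, so errors cannot cancel between different games. The value error corresponds to the $\eps$-good solutions of \citet{mjr}.

\paragraph{Other notations.}
We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_0$ for the support size. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. The vector $\one_{\cJ}$ is the indicator of the set $\cJ$, and $\Pi_{\cU}$ is the orthogonal projection on the subspace $\cU$. The letters $C,c$ denote positive universal constants that may change between lines, and $\Ot$ hides powers of $\log(8m/(\rho\eps))$. We use Stein's identity in the following form: if $g$ is a standard Gaussian vector and $F$ is bounded and locally Lipschitz with a gradient of polynomial growth, then $\E[g_lF(g)]=\E[\partial_lF(g)]$.

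\subsection{Reformulation as a Regularized Game}

To differentiate the NE, we regularize the game. The regularization is used only in the analysis. For $\tau>0$, let $z_\tau(B)=(x,y)$ be the unique saddle point of
\[
x^\top By+\frac\tau2\|x\|^2-\frac\tau2\|y\|^2
\]
on $\Delta_{m_1}\times\Delta_{m_2}$. Let $\cI,\cJ$ be the supports of $x,y$, and define the slacks
\[
\alpha_i=(By+\tau x)_i-\min_{l}(By+\tau x)_l,\qquad
\beta_j=\max_l(B^\top x-\tau y)_l-(B^\top x-\tau y)_j .
\]
The saddle point is characterized by $\alpha=0$ on $\cI$ and $\beta=0$ on $\cJ$. We call $B$ \emph{regular} if all other slacks are positive.

Let $\cU\subset\R^{m_1}$ consist of the vectors that are supported on $\cI$ and sum to zero. Define $\cV\subset\R^{m_2}$ in the same way from $\cJ$. Let $M:\cV\to\cU$ be the map $v\mapsto\Pi_{\cU}Bv$, and put
\[
P=\tau(\tau^2+MM^\top)^{-1},\qquad Q=\tau(\tau^2+M^\top M)^{-1},\qquad R=(\tau^2+MM^\top)^{-1}M .
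\]
These maps are extended by zero on the orthogonal complements of $\cU$ and $\cV$. Then $P$ and $Q$ are positive semidefinite, and $Q\one_{\cJ}=0$ and $R\one_{\cJ}=0$. Replacing $B$ by $-B^\top$ exchanges the players, exchanges $P$ with $Q$, and replaces $R$ by $-R^\top$.

\begin{lemma}\label{lem:deriv}
The map $z_\tau(B)$ is Lipschitz in $B$ and locally Lipschitz in $\tau>0$. If $B$ has a unique NE, then $z_\tau(B)\to z^*(B)$ as $\tau\to0$. For each $\tau$, almost every $B$ is regular. Near a regular $B$ the supports are constant and $z_\tau$ is smooth. Its derivatives in a matrix direction $D$ and in $\tau$ are
\begin{align}
\partial_Dx&=-PDy-RD^\top x,&\partial_Dy&=QD^\top x-R^\top Dy,\label{eq:dB}\\
\partial_\tau x&=-Px+Ry,&\partial_\tau y&=-Qy-R^\top x.\label{eq:dtau}
\end{align}
\end{lemma}

In particular,
\begin{equation}\label{eq:entry}
\frac{\partial x_i}{\partial B_{ij}}=-P_{ii}y_j-R_{ij}x_i,\qquad
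\frac{\partial y_j}{\partial B_{ij}}=Q_{jj}x_i-R_{ij}y_j .
\end{equation}

\section{Sensitivity of the Saddle Point}\label{sec:sens}

Informally, as $\tau\to0$ the matrix $R$ becomes the inverse of the optimal basis, while $P$ and $Q$ concentrate near the matrices at which $x^*$ and $y^*$ jump. The following quantity measures all three.

\begin{definition}
The \emph{sensitivity} of a regular matrix $B$ is
\[
S_\tau(B)=\|y\|\tr P+\|x\|\tr Q+(\|x\|+\|y\|)\,\|R\|_F .
\]
\end{definition}

\begin{theorem}\label{thm:sens}
Let $A$ be $\rho$-smoothed with $\rho\in(0,2]$. Let $L\ge\log(8m/\rho)$ and $0<\tau\le\rho/(20\sqrt{mL})$. Then
\[
\E\,S_\tau(A)\le CL^{11/2}\Lambda(\rho).
\]
\end{theorem}

The bound is uniform as $\tau\to0$. The proof has three steps, whose details are in Appendix~\ref{app:sens}. Throughout, the hypotheses of Theorem~\ref{thm:sens} hold and $(x,y)=z_\tau(A)$.

\paragraph{Step 1: A large support forces a flat strategy.}
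For a strategy $p$ of either player, let $h(p)=\rho\|p\|/(20\sqrt L)$, and note that $h(p)\ge\tau$. Define the nearly tight rows and columns by
\[
\cI^+=\{i:\alpha_i\le h(y)\}\supseteq\cI,\qquad \cJ^+=\{j:\beta_j\le h(x)\}\supseteq\cJ,
\]
and put
\[
n=|\cI^+|+|\cJ^+|,\qquad \chi=n\,(\|x\|^2+\|y\|^2).
\]
Thus $\chi$ is of constant order when both strategies are roughly uniform on about $n$ actions.

\begin{lemma}\label{lem:flat}
There is an event $\cE$ of probability at least $1-Ce^{-10L}$ on which
\[
\chi\le CL^5\rho\Lambda\qquad\text{and}\qquad \|G_{I,J}\|_{\rm op}\le C\sqrt{(|I|+|J|)L}\ \text{ for all index sets }I,J .
\]
Moreover, $\E\chi\le CL^5\rho\Lambda$.
\end{lemma}

The idea is that the perturbation spreads the payoffs against $x$ by $\rho\|x\|$. At this resolution $x$ can be replaced by a strategy on about $(\rho\|x\|)^{-2}$ actions. Such a strategy has too few degrees of freedom to bring many more columns into a near tie.

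\paragraph{Step 2: The inverse basis.}
Given $(x,y)$, the law of $A$ is a Gaussian weighted by $\det(\tau^2+MM^\top)$. This weight is small exactly where $R$ is large.

\begin{lemma}\label{lem:R}
We have $\E[\|R\|_F^2\mid x,y]\le2|\cI||\cJ|\min\{\|x\|^2,\|y\|^2\}/\rho^2$. Consequently,
\[
\E\big[(\|x\|+\|y\|)\|R\|_F\big]\le\E\chi/\rho .
\]
\end{lemma}

\paragraph{Step 3: The jumps.}
Stein's identity for the natural field $xy^\top$ controls only the difference $\|y\|^2\tr P-\|x\|^2\tr Q$, because the jumps of the two players enter with opposite signs. We use instead the field $\|y\|\,xf^\top$, where $f$ equals $1$ on $\cJ$ and vanishes outside $\cJ^+$. Since $Q\one_{\cJ}=0$, the jumps of $y$ disappear from its divergence. Since $f$ vanishes outside $\cJ^+$, the cost involves $n$ and not the size of the game.

\begin{lemma}\label{lem:P}
We have $\E[\|y\|\tr P+\|x\|\tr Q]\le CL^{11/2}\Lambda$.
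\end{lemma}

Lemmas~\ref{lem:flat}, \ref{lem:R} and \ref{lem:P} together prove Theorem~\ref{thm:sens}.

\section{LP-Based Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} forms two noisy copies of $A$ and solves one LP for each player. Each entry of each copy is produced by Algorithm~\ref{alg:gauss}, whose output is almost exactly $\cN(A_{ij},\omega^2)$. We first analyze exactly Gaussian copies, and then the conversion.

\begin{algorithm}[h]
\caption{The Plug-in Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} a noise level $\omega\in(0,\rho]$. Set $L=\log(8m/\omega)$.
\State Form two matrices $\wh A$ and $\wh A'$, with one call of Algorithm~\ref{alg:gauss} for each entry of each.
\State Let $\wh x$ solve $\min\{\mu:\ x\in\Delta_{m_1},\ (\wh A^\top x)_j\le\mu\text{ for all }j\}$.
\State Let $\wh y$ solve $\max\{\nu:\ y\in\Delta_{m_2},\ (\wh A'y)_i\ge\nu\text{ for all }i\}$.
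\State \textbf{Output:} $(\wh x,\wh y)$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis for Gaussian Noise}

\begin{theorem}\label{thm:gauss}
Let $A$ be $\rho$-smoothed, $0<\omega\le\rho\le1$ and $L=\log(8m/\omega)$. Let $Z,Z'$ be standard Gaussian matrices, independent of each other and of $A$. Then $\wh x=x^*(A+\omega Z)$ and $\wh y=y^*(A+\omega Z')$ satisfy
\begin{equation}\label{eq:three}
\Bias\le CL^6\Lambda\,\omega^2,\qquad \Val\le CL^6\Lambda\,\omega^2,\qquad \Dist\le CL^6\Lambda\,\omega .
\end{equation}
\end{theorem}

If the feedback noise is standard Gaussian, the theorem applies directly to averages of $k\ge\rho^{-2}$ samples per entry, with $\omega^2=1/k$. No conversion is then needed.

We sketch the proof, which is in Appendix~\ref{app:gauss}. Against $\wh x$, no column pays more than the empirical value in the empirical game. The true payoff of column $j$ exceeds its empirical payoff by $-\omega(Z^\top\wh x)_j$. By Stein's identity and \eqref{eq:entry}, the mean of this term in the regularized game is $\omega^2$ times the mean of $y_j\tr P+(R^\top x)_j$. The latter is at most $S_\tau$ for all $j$ simultaneously. The empirical value cancels when the two players' gaps are added. Finally, $A+\omega Z$ is itself smoothed, so Theorem~\ref{thm:sens} applies to it. The distance is bounded by integrating \eqref{eq:dB} along the segment from $A$ to $A+\omega Z$, and the value error combines the two estimates.

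\subsection{Analysis for the Noise Conversion}

Let $\clip$ denote the projection of $\R$ on $[-1,1]$. An empty product equals $1$.

\begin{algorithm}[h]
\caption{Noise Conversion}\label{alg:gauss}
\begin{algorithmic}[1]
\State \textbf{Input:} an entry $(i,j)$ and the parameters $\omega,L$. Set $T=\lceil1024L\rceil$.
\State Query $(i,j)$ in $T+1$ batches of size $\lceil1024L^2/\omega^2\rceil$, with averages $a_0,\dots,a_T$.
\Loop
\State Draw $\xi\sim\cN(0,1)$ and $K\sim\mathrm{Poisson}(2)$ independently.
\State If fewer than $K$ of $a_1,\dots,a_T$ are unused, \textbf{return} $a_0$.
\State Take the next $K$ unused averages $a_l$ and set $\pi=\prod_l\frac12\big(1+\clip(\xi(a_l-a_0)/\omega)\big)$.
\State With probability $\pi$, \textbf{return} $a_0+\omega\xi$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:convert}
Assume \eqref{eq:noise}. Given $A$ and everything before the call, the output of Algorithm~\ref{alg:gauss} is within total variation distance $Ce^{-6L}$ of $\cN(A_{ij},\omega^2)$.
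\end{lemma}

The proposal is centered at the pilot estimate $a_0$. The mean of $\pi$ is nearly proportional to the likelihood ratio that moves the center to $A_{ij}$. The proof is in Appendix~\ref{app:convert}.

\section{Combining the Two Steps}\label{sec:combine}

We can now state the main result. It is proved in Appendix~\ref{app:combine}.

\begin{theorem}\label{thm:main}
Let $A$ be $\rho$-smoothed, let $0<\eps\le\rho\le1$, and assume \eqref{eq:noise}. Algorithm~\ref{alg:main} is non-adaptive, uses at most $CmL^3/\omega^2$ samples, and satisfies \eqref{eq:three}. In particular, for choices of $\omega$ that depend only on $(m_1,m_2,\rho,\eps)$:
\begin{enumerate}
\item $\Bias\le\eps$ and $\Val\le\eps$ with $N=\Ot(m\Lambda/\eps)\le\Ot\big(\frac{m_1m_2}{\rho^3\eps}\big)$ samples;
\item $\Dist\le\eps$ with $N=\Ot(m\Lambda^2/\eps^2)\le\Ot\big(\frac{m_1m_2}{\rho^6\eps^2}\big)$ samples.
\end{enumerate}
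\end{theorem}

By Markov's inequality, in part 1 the mean strategies have duality gap at most $\eps/p$ with probability at least $1-p$ over the perturbation.

\subsection{Results for Repeated Play}

Playing the NE of the empirical matrix can incur Nash regret $\Omega(\sqrt T)$ \citep{mjr2}. In a smoothed game, its regret is polylogarithmic if the opponent does not react to the learner.

\begin{corollary}\label{cor:regret}
Let $A$ be $\rho$-smoothed with $\rho\le1$. In round $t$, the row player observes every entry of $A$ with independent standard Gaussian noise, and plays the optimal strategy $x_t$ of the average of the first $t$ observed matrices. Suppose that the opponent's strategies $y_t$ depend only on $A$ and on its own independent randomness. Then
\[
\E\sum_{t=1}^T\big(x_t^\top Ay_t-V(A)\big)\le C\Lambda\log^7(8mT).
\]
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

In this section the noise is standard Gaussian, and the algorithm makes at most $N$ queries in every run. The proofs are in Appendix~\ref{app:lower}.

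\begin{theorem}\label{thm:lower}
Let $m_1\ge2$ and $\rho\le(32\log4m)^{-1/2}$. Put $k=N$ for an arbitrary algorithm, and $k=2N/m$ for a non-adaptive one. If $k\ge\rho^{-2}$, there is a $\rho$-smoothed game on which
\[
\Bias\ge\frac c{\rho k},\qquad \Val\ge\frac c{\rho k},\qquad \Dist\ge\E\big\|\E[\wh x\mid A]-x^*(A)\big\|\ge\frac c{\rho\sqrt k}.
\]
\end{theorem}

These bounds come from perturbations that nearly tie two actions. They concern the average over the perturbation, and do not exclude faster rates for a fixed matrix.

Smoothing does not improve the exponent for the gap of the estimate itself. The gain in Theorem~\ref{thm:main} therefore needs both the perturbation and the weaker target.

\begin{proposition}\label{prop:realized}
Let $\bar A=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, $\rho\le1/10$ and $N\ge\rho^{-2}$. Every algorithm has $\Gap_A(\wh x,\wh y)\ge1/(16\sqrt N)$ with probability at least $1/5$.
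\end{proposition}

\section{Conclusion}

In a smoothed matrix game, bias $\eps$ in duality gap costs $\Ot(1/(\rho^3\eps))$ samples per entry. No support has to be identified, and no condition number enters the bound. The reason is that a large support forces a flat NE, and this flatness offsets the ill-conditioning of a large basis. Three questions remain open. The first is whether $\Lambda$ can be replaced by $1/\rho$ in games of every size. The second is how far adaptive sampling can reduce the factor $m_1m_2$. The third is whether Theorem~\ref{thm:sens} holds for non-Gaussian perturbations, or for perturbations that preserve skew-symmetry.

\appendix

\section{Missing Proofs in Section~\ref{sec:pre}}

\subsection{Proof of Lemma~\ref{lem:deriv}}

Let $\Phi(z)=(By+\tau x,\ \tau y-B^\top x)$. The saddle point $z$ satisfies $\langle\Phi(z),z'-z\rangle\ge0$ for all feasible $z'$. Also $\langle\Phi(z)-\Phi(z'),z-z'\rangle=\tau\|z-z'\|^2$. Let $z'$ be the saddle point for $(B',\tau')$. Adding the two optimality conditions gives
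\[
\tau\|z-z'\|^2\le\big(\|B-B'\|_{\rm op}+|\tau-\tau'|\big)\,\|z'\|\,\|z-z'\|.
\]
Since $\|z'\|\le\sqrt2$, this proves the Lipschitz claims. The optimality conditions also give $(B^\top x)_j\le x^\top By+\tau$ and $(By)_i\ge x^\top By-\tau$. Hence $\Gap_B(x,y)\le2\tau$, and every limit point as $\tau\to0$ is an NE.

Suppose $y_j=0$. Then $(x,y)$ is the saddle point of the matrix with column $j$ deleted, which does not depend on column $j$. Given the other columns, the condition $\beta_j=0$ confines column $j$ to a hyperplane. The same holds for rows, so almost every $B$ is regular.

With the supports fixed, the equalities $\alpha_{\cI}=0$ and $\beta_{\cJ}=0$ read
\begin{equation}\label{eq:Psi}
\Psi(B;x,y):=\big(\Pi_{\cU}(By+\tau x),\ \Pi_{\cV}(\tau y-B^\top x)\big)=0 .
\end{equation}
The derivative of $\Psi$ in $(x,y)$, as a map of $\cU\times\cV$, and its inverse are
\[
H=\begin{pmatrix}\tau&M\\-M^\top&\tau\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}P&-R\\R^\top&Q\end{pmatrix}.
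\]
By the implicit function theorem, \eqref{eq:Psi} has a smooth local solution in $(B,\tau)$. Near a regular $B$, positive coordinates and positive slacks stay positive, so this solution is the saddle point. Applying $-H^{-1}$ to $(\Pi_{\cU}Dy,-\Pi_{\cV}D^\top x)$ and to $(\Pi_{\cU}x,\Pi_{\cV}y)$ gives \eqref{eq:dB} and \eqref{eq:dtau}. \qed

\section{Missing Proofs in Section~\ref{sec:sens}}\label{app:sens}

We use repeatedly that $L\ge1$, $m\le e^L$, $m/\rho\le e^L$ and $\rho\Lambda\ge1/4$.

\subsection{Proof of Lemma~\ref{lem:flat}}

\emph{Submatrices.} An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. There are at most $e^{(a+b)L}$ submatrices of this size. Taking $t^2=24(a+b)L$ and summing over $a,b\ge1$ proves the bound on $\|G_{I,J}\|_{\rm op}$, except with probability $Ce^{-10L}$. On this event $\|A\|_{\max}\le C\sqrt L$.

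For $p\in\Delta_{m_1}$ and $\gamma>0$, let $n_\gamma(p)$ be the number of columns $j$ with
\[
(A^\top p)_j\ge\max_l(A^\top p)_l-\gamma h(p).
\]

\emph{A fixed strategy.} We claim that, for fixed $p$ and $t\ge1$,
\begin{equation}\label{eq:fixed}
\Pr[n_{20}(p)\ge Ct]\le2e^{-t}.
\end{equation}
We may assume $t<m_2$. The variables $X_j=(A^\top p)_j/(\rho\|p\|)$ are independent Gaussians of variance one, and $n_{20}(p)$ counts those within $L^{-1/2}$ of their maximum. Choose $u$ with $\sum_j\Pr[X_j>u]=t$. Then $\Pr[\max_jX_j\le u]\le e^{-t}$. Outside this event, $n_{20}(p)\le Y$, where $Y=\#\{j:X_j\ge u-L^{-1/2}\}$.

The hazard rate of the standard Gaussian at $s$ is at most $1+\max\{s,0\}$. Hence, if $u-L^{-1/2}-\E X_j\le\sqrt{2L}$, then
\[
\Pr[X_j\ge u-L^{-1/2}]\le e^{(2+\sqrt{2L})/\sqrt L}\,\Pr[X_j>u]\le e^4\Pr[X_j>u].
\]
Each remaining $j$ contributes at most $e^{-L}\le1/m$ to $\E Y$. Thus $\E Y\le(e^4+1)t$. By independence $\E e^Y\le e^{(e-1)\E Y}$, so $\Pr[Y\ge Ct]\le e^{-t}$. This proves \eqref{eq:fixed}.

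\emph{All sparse strategies.} Consider the grid of strategies whose entries are multiples of $1/K_0$, where $K_0=\lceil Ce^{3L}\rceil$. It has at most $e^{C'kL}$ points with support size at most $k$. Apply \eqref{eq:fixed} to these with $t=(C'+11)kL$, and sum over $k$. Except with probability $Ce^{-10L}$, every grid point $p'$ then has $n_{20}(p')\le CL\|p'\|_0$. Let $\cE$ be the intersection of this event, its analogue for the other player, and the submatrix event. We work on $\cE$ from now on.

Any $p$ can be rounded to a grid point $p'$ whose support lies in that of $p$, with $\|p-p'\|_1\le m/K_0$. Since $\|p\|\ge m^{-1/2}$, the choice of $K_0$ gives
\begin{equation}\label{eq:approx}
\|A^\top(p-p')\|_\infty\le h(p),\qquad \|p'\|\ge\|p\|/2 .
\end{equation}
Whenever \eqref{eq:approx} holds, we have $n_\gamma(p)\le n_{2\gamma+4}(p')$. Therefore
\begin{equation}\label{eq:sparse}
n_8(p)\le CL\|p\|_0\qquad\text{for all }p\in\Delta_{m_1}.
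\end{equation}

\emph{All strategies.} Given $p$, let $p'$ be the empirical distribution of $k=\lceil CL^3/(\rho^2\|p\|^2)\rceil$ independent draws from $p$. By Hoeffding's inequality and $\|A\|_{\max}\le C\sqrt L$, the first part of \eqref{eq:approx} holds with probability at least $3/4$. The variable $p^\top p'$ has mean $\|p\|^2$ and variance at most $\sum_ip_i^3/k\le\|p\|^3/k$. By Chebyshev's inequality, it is at least $\|p\|^2/2$ except with probability $4/(k\|p\|)\le1/4$. This implies the second part of \eqref{eq:approx}. So some $p'$ with $\|p'\|_0\le k$ satisfies \eqref{eq:approx}, and \eqref{eq:sparse} gives
\begin{equation}\label{eq:dense}
n_2(p)\le n_8(p')\le\frac{CL^4}{\rho^2\|p\|^2}\qquad\text{for all }p\in\Delta_{m_1}.
\end{equation}

\emph{The saddle point.} If $j\in\cJ^+$, then $(A^\top x)_j\ge\max_l(A^\top x)_l-\tau-h(x)$. Since $\tau\le h(x)$, we get $|\cJ^+|\le n_2(x)$. By \eqref{eq:sparse}, $|\cJ^+|\le CL|\cI^+|$, and symmetrically $|\cI^+|\le CL|\cJ^+|$. Thus
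\[
n\le CL\min\{|\cI^+|,|\cJ^+|\}\le CL\min\{m_1,m_2\}.
\]
By \eqref{eq:dense}, also $n\|x\|^2\le CL|\cJ^+|\|x\|^2\le CL^5/\rho^2$, and the same holds for $n\|y\|^2$. Hence $\chi\le CL^5\min\{m_1,m_2,\rho^{-2}\}=CL^5\rho\Lambda$ on $\cE$. Since $\chi\le4m$ always, the bound on $\E\chi$ follows. \qed

\subsection{Proof of Lemma~\ref{lem:R}}

Fix the supports $\cI,\cJ$. We may assume that both have at least two elements, since otherwise $R=0$.

\emph{The conditional law.} The regular matrices with these supports form an open set. On it, the map $B\mapsto(x,y)$ has derivative $-H^{-1}\Gamma$, where
\[
\Gamma D=(\Pi_{\cU}Dy,\ -\Pi_{\cV}D^\top x).
\]
The adjoint of $\Gamma$ sends $(u,v)\in\cU\times\cV$ to $uy^\top-xv^\top$. If this matrix vanishes, then summing its rows gives $v=0$, and hence $u=0$. So $\Gamma$ is onto and the map is a submersion. Its normal Jacobian is $\sqrt{\det\Gamma\Gamma^*}/\det H$. The numerator depends only on $(x,y)$, and
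\[
\det H=\tau^{|\cJ|-|\cI|}\det(\tau^2+MM^\top).
\]
The fiber over $(x,y)$ is defined by the affine equations \eqref{eq:Psi} and the strict slack inequalities. By the coarea formula, the law of $A$ given $(x,y)$ has a density on this fiber proportional to
\begin{equation}\label{eq:tilt}
\exp\big(-\|B-\bar A\|_F^2/(2\rho^2)\big)\cdot\det(\tau^2+MM^\top).
\end{equation}
Membership in the fiber depends on $B$ only through $By$ and $B^\top x$.

\emph{One direction.} Fix a unit vector $v\in\cV$ and put $\tilde v=v-(v^\top y)\one_{\cJ}$. Then
\[
\tilde v^\top y=0,\qquad \Pi_{\cV}\tilde v=v,\qquad \|\tilde v\|^2=1+|\cJ|(v^\top y)^2 .
\]
Let $\mathcal D$ be the space of matrices $u\tilde v^\top$, where $u$ is supported on $\cI$ and orthogonal to $x$. Adding such a matrix changes neither $By$ nor $B^\top x$, so it preserves the fiber. It adds $\Pi_{\cU}u$ to $a:=Mv$, and it leaves $M':=M-av^\top$ unchanged.

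Condition further on the projection of $A$ orthogonal to $\mathcal D$. Let $\E_0$ denote expectation under the Gaussian factor of \eqref{eq:tilt} alone, on the resulting translate of $\mathcal D$. Under $\E_0$, the vector $u$ is Gaussian with variance $\rho^2/\|\tilde v\|^2$ in each of its admissible directions. For a unit vector $w\in\cU$ we have $(w^\top x)^2\le\|\Pi_{\cU}x\|^2=\|x\|^2-1/|\cI|$. Therefore
\[
\mathrm{Var}_0(w^\top a)=\frac{\rho^2}{\|\tilde v\|^2}\Big(1-\frac{(w^\top x)^2}{\|x\|^2}\Big)\ge\lambda:=\frac{\rho^2}{\|\tilde v\|^2\,|\cI|\,\|x\|^2}.
\]
Let $W=(\tau^2+M'M'^\top)^{-1}$ on $\cU$. This matrix is fixed by the conditioning. Since $MM^\top=M'M'^\top+aa^\top$, the rank-one update formulas give
\[
\det(\tau^2+MM^\top)=\frac{1+a^\top Wa}{\det W},\qquad Rv=\frac{Wa}{1+a^\top Wa}.
\]
We have $\|Wa\|^2\le(\tr W)\,a^\top Wa$ and $\E_0[a^\top Wa]\ge\lambda\tr W$. So the conditional expectation of $\|Rv\|^2$ is
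\[
\frac{\E_0\big[\|Wa\|^2/(1+a^\top Wa)\big]}{\E_0[1+a^\top Wa]}\le\frac{\tr W}{\lambda\tr W}=\frac{\|\tilde v\|^2|\cI|\|x\|^2}{\rho^2}.
\]

\emph{All directions.} Over an orthonormal basis of $\cV$, the sum of $\|\tilde v\|^2$ is $|\cJ|-1+|\cJ|\|\Pi_{\cV}y\|^2\le2|\cJ|$. Hence $\E[\|R\|_F^2\mid x,y]\le2|\cI||\cJ|\|x\|^2/\rho^2$. Exchanging the players gives the same bound with $\|y\|^2$. The last claim follows from Jensen's inequality and $\sqrt{2|\cI||\cJ|}\le n$. \qed

\subsection{Proof of Lemma~\ref{lem:P}}

Define a matrix-valued function of $B$ by
\[
F(B)=\|y\|\,xf^\top,\qquad f_j=\max\{1-\beta_j/h(x),\,0\}.
\]
By Lemma~\ref{lem:deriv}, $F$ is bounded and locally Lipschitz, and its gradient grows at most linearly in $B$. We compute $\operatorname{div}F=\sum_{ij}\partial F_{ij}/\partial B_{ij}$ almost everywhere, at regular matrices.

\emph{Columns in $\cJ$.} Here $f_j=1$ in a neighborhood of $B$. By \eqref{eq:entry} and $R\one_{\cJ}=0$, differentiating the factor $x$ contributes
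\[
\|y\|\sum_{i}\sum_{j\in\cJ}(-P_{ii}y_j-R_{ij}x_i)=-\|y\|\tr P .
\]
Differentiating the factor $\|y\|$ contributes its derivative in the direction $D=x\one_{\cJ}^\top$. By \eqref{eq:dB} and $Q\one_{\cJ}=0$, we have $\partial_Dy=-R^\top x$. So this contribution is $-x^\top Ry/\|y\|$.

\emph{Columns outside $\cJ$.} Locally, $(x,y)$ does not depend on such a column $j$, and $\partial\beta_j/\partial B_{ij}=-x_i$. The column therefore contributes $\|y\|\|x\|^2/h(x)=20\sqrt L\|x\|\|y\|/\rho$ if $\beta_j<h(x)$, and zero if $\beta_j>h(x)$.

Since $2|\cJ^+|\|x\|\|y\|\le\chi$, we obtain
\[
\operatorname{div}F\le-\|y\|\tr P+\|x\|\|R\|_F+10\sqrt L\,\chi/\rho .
\]
Stein's identity gives $\rho\,\E[\operatorname{div}F(A)]=\E[\|y\|\,x^\top Gf]$. Hence
\[
\E[\|y\|\tr P]\le\frac1\rho\E\big[\|y\|\,|x^\top Gf|\big]+\E\big[\|x\|\|R\|_F\big]+\frac{10\sqrt L}{\rho}\E\chi .
\]
The last two terms are at most $CL^{11/2}\Lambda$ by Lemmas~\ref{lem:flat} and \ref{lem:R}. For the first, $f$ is supported on $\cJ^+$ and $\|f\|\le\sqrt n$. So on $\cE$,
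\[
\|y\|\,|x^\top Gf|\le\|x\|\|y\|\sqrt n\,\|G_{\cI,\cJ^+}\|_{\rm op}\le C\sqrt L\,\chi\le CL^{11/2}\rho\Lambda .
\]
Outside $\cE$ this quantity is at most $\sqrt m\|G\|_F$. By the Cauchy--Schwarz inequality, that part of the expectation is at most $Cme^{-5L}\le C$. Thus $\E[\|y\|\tr P]\le CL^{11/2}\Lambda$. Exchanging the players gives the bound for $Q$. \qed

\section{Missing Proofs in Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

For $t\in[0,\omega]$, the matrix $A_t=A+tZ$ is $\rho_t$-smoothed, where $\rho_t=\sqrt{\rho^2+t^2}\in[\rho,2]$. Write $\wh A=A_\omega$ and $\tau_0=\omega/(20\sqrt{mL})$. Both $\Lambda(\rho)$ and $\rho\Lambda(\rho)$ are nonincreasing in $\rho$. So Theorem~\ref{thm:sens} gives
\begin{equation}\label{eq:Sbar}
\E\,S_\tau(A_t)\le\bar S:=CL^{11/2}\Lambda\qquad\text{for all }t\le\omega,\ \tau\le\tau_0 .
\end{equation}

\emph{Bias.} Let $p\in\Delta_{m_1}$ and $q\in\Delta_{m_2}$ be measurable functions of $A$, and let $(x,y)=z_\tau(\wh A)$. Apply Stein's identity in $Z$ with $A$ fixed. By \eqref{eq:entry} and $\|p\|,\|q\|\le1$,
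\[
\E[p^\top Zy-x^\top Zq]=\omega\,\E\big[(p^\top x)\tr Q-p^\top Ry+(q^\top y)\tr P+x^\top Rq\big]\le\omega\,\E S_\tau(\wh A).
\]
Letting $\tau\to0$, dominated convergence gives
\begin{equation}\label{eq:key}
\omega\,\E\big[p^\top Zy^*(\wh A)-x^*(\wh A)^\top Zq\big]\le\omega^2\bar S .
\end{equation}
Take $q$ to be a best response to $\E[\wh x\mid A]$, and $p$ a best response to $\E[\wh y\mid A]=\E[y^*(\wh A)\mid A]$. Then
\[
\Bias=\E\big[x^*(\wh A)^\top Aq-p^\top Ay^*(\wh A)\big].
\]
Substitute $A=\wh A-\omega Z$ and use $x^*(\wh A)^\top\wh Aq\le V(\wh A)\le p^\top\wh Ay^*(\wh A)$. This shows that $\Bias$ is at most the left side of \eqref{eq:key}.

\emph{Distance.} By \eqref{eq:dtau} and $m^{-1/2}\le\|x\|,\|y\|\le1$, we have $\|\partial_\tau z_\tau\|\le\sqrt m\,S_\tau$. Integrating over $\tau\in(0,\tau_0)$ and using \eqref{eq:Sbar},
\[
\E\|z_{\tau_0}(A_t)-z^*(A_t)\|\le\sqrt m\,\tau_0\bar S\le\omega\bar S\qquad\text{for }t\in\{0,\omega\}.
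\]
It remains to compare $z(0)$ with $z(\omega)$, where $z(t)=z_{\tau_0}(A_t)$. Put $\theta=\omega L^3\sqrt{\rho\Lambda}/\rho$. Since $\rho\le1$, we have $\rho\Lambda\ge1$, so $\theta\le\omega L^3\Lambda$. The map $z\mapsto z\max\{1-\theta/\|z\|,0\}$ is $1$-Lipschitz, moves each point by at most $\theta$, and vanishes on the ball of radius $\theta$. Almost surely, $A_t$ is regular for almost every $t$. Hence
\begin{equation}\label{eq:path}
\|z(\omega)-z(0)\|\le2\theta+\int_0^\omega\|\partial_Zz_{\tau_0}(A_t)\|\,\mathbb I\{\|z(t)\|\ge\theta\}\,dt .
\end{equation}
Fix $t$. The matrices $G_t=(\rho G+tZ)/\rho_t$ and $Z_t=(\rho Z-tG)/\rho_t$ are independent and standard Gaussian, and
\[
A_t=\bar A+\rho_tG_t,\qquad Z=\frac{\rho}{\rho_t}Z_t+\frac t{\rho_t}G_t .
\]
We bound the contributions of the two directions separately.

The matrix $Z_t$ is independent of $A_t$. Thus $\E[\|PZ_ty\|\mid A_t]\le\|y\|\|P\|_F\le\|y\|\tr P$, and the other three terms of \eqref{eq:dB} are bounded in the same way. This direction contributes at most $\E S_{\tau_0}(A_t)\le\bar S$.

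For the other direction, \eqref{eq:dB} gives $\|\partial_{G_t}z_{\tau_0}\|\le\|(G_t)_{\cI,\cJ}\|_{\rm op}S_{\tau_0}$. Let $\cE$ be the event of Lemma~\ref{lem:flat} for $A_t$. If $\cE$ holds and $\|z(t)\|\ge\theta$, then $n\le CL^5\rho\Lambda/\theta^2$, so
\[
\frac t{\rho_t}\|(G_t)_{\cI,\cJ}\|_{\rm op}\le\frac\omega\rho\cdot\frac{CL^3\sqrt{\rho\Lambda}}{\theta}=C .
\]
This case contributes at most $C\bar S$. Outside $\cE$ we use $S_{\tau_0}\le Cm/\tau_0$ and the Cauchy--Schwarz inequality. That case contributes at most $Cm^{3/2}e^{-5L}/\tau_0\le C$, because $m/\omega\le e^L$.

The integrand in \eqref{eq:path} therefore has expectation at most $C\bar S$, and
\begin{equation}\label{eq:dist}
\E\|z^*(\wh A)-z^*(A)\|\le C\omega\bar S .
\end{equation}
The same holds for $A+\omega Z'$, which proves the bound on $\Dist$.

\emph{Value error.} Let $(p,q)=z^*(A)$, and put $Y=V(\wh A)-\omega\wh x^\top Zq-V(A)$. Since $V(\wh A)\ge\wh x^\top\wh Aq$, we have $Y\ge\wh x^\top Aq-V(A)\ge0$. Also
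\[
V(\wh A)\le p^\top\wh Ay^*(\wh A)\le V(A)+\omega p^\top Zy^*(\wh A),
\]
so \eqref{eq:key} gives $\E Y\le\omega^2\bar S$. Next,
\[
\wh x^\top A\wh y-V(A)\le V(\wh A)-\omega\wh x^\top Z\wh y-V(A)\le Y+\omega\|Z(\wh y-q)\|_\infty ,
\]
and the right side is nonnegative. Since $Z$ is independent of $(A,\wh y)$, \eqref{eq:dist} gives
\[
\E\|Z(\wh y-q)\|_\infty\le C\sqrt L\,\E\|\wh y-q\|\le C\sqrt L\,\omega\bar S .
\]
So the positive part of $\wh x^\top A\wh y-V(A)$ has expectation at most $C\sqrt L\,\omega^2\bar S$. Exchanging the players bounds the negative part. \qed

\subsection{Proof of Lemma~\ref{lem:convert}}\label{app:convert}

For the analysis, extend $a_1,\dots,a_T$ by setting $a_l=A_{ij}$ for $l>T$, and first ignore line 5. Put $w=(A_{ij}-a_0)/\omega$. By \eqref{eq:noise}, $|w|\le1/(8\sqrt L)$ except with probability $2e^{-8L}$. Fix such a value of $a_0$, and consider one pass through the loop, given everything before it.

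Suppose $|\xi|\le4\sqrt L$. Given the averages used earlier, the variable $\xi(a_l-a_0)/\omega$ has mean $\xi w\in[-\frac12,\frac12]$ and is sub-Gaussian with variance proxy $1/(64L)$. Clipping changes its mean by at most
\[
\int_{1/2}^\infty2e^{-32Ls^2}\,ds\le Ce^{-8L}.
\]
The factors of $\pi$ lie in $[0,1]$. Taking conditional expectations from the last factor to the first shows that $\E[\pi\mid\xi,K]$ is within $CKe^{-8L}$ of $((1+\xi w)/2)^K$. Averaging over $K$,
\[
\big|\E[\pi\mid\xi]-e^{\xi w-1}\big|\le Ce^{-8L}.
\]
Let $\varphi$ be the standard Gaussian density. Then $\varphi(\xi)e^{\xi w-1}=e^{w^2/2-1}\varphi(\xi-w)$. This function and $\varphi$ both have mass at most $Ce^{-7L}$ on $\{|\xi|>4\sqrt L\}$. So the outcome of the pass is within total variation distance $Ce^{-7L}$ of that of an ideal pass. The ideal pass stops with probability $e^{w^2/2-1}\ge1/e$, and then returns $a_0+\omega\xi$ with $\xi\sim\cN(w,1)$. This output has law $\cN(A_{ij},\omega^2)$.

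Couple the first $\lceil16L\rceil$ passes with ideal ones. The coupling fails with probability at most $CLe^{-7L}$. All these ideal passes continue with probability at most $(1-1/e)^{16L}\le e^{-7L}$. The number of averages requested by these passes is at most a Poisson variable of mean $2\lceil16L\rceil$. It exceeds $T$, so that line 5 could apply, with probability at most $e^{-7L}$. The sum of all these probabilities is at most $Ce^{-6L}$. \qed

\section{Missing Proofs in Section~\ref{sec:combine}}\label{app:combine}

\subsection{Proof of Theorem~\ref{thm:main}}

Each of the $2m$ calls makes a fixed number of queries, at most $CL^3/\omega^2$. Apply Lemma~\ref{lem:convert} to the calls in order. Given $A$, the pair $(\wh A,\wh A')$ can then be coupled with $(A+\omega Z,A+\omega Z')$ so that they differ with probability at most $Cme^{-6L}\le C\omega^2$.

The gap and the payoff are Lipschitz in the strategies for the $\ell_1$ norm, with constant $\|A\|_{\max}$. So each of the three errors differs from its value in Theorem~\ref{thm:gauss} by at most $C\omega^2(1+\E\|A\|_{\max})\le C\omega^2\sqrt L$. This proves \eqref{eq:three}.

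Let $\ell=\log(8m/(\rho\eps))$ and $c\in(0,1)$. Take $\omega^2=c\eps/(\Lambda\ell^6)$ for part 1, and $\omega=c\eps/(\Lambda\ell^6)$ for part 2. In both cases $\omega\le\rho$, since $\eps\le\rho\le1$ and $\Lambda\ge1/\rho$. Also $L\le C\ell\log(e/c)$. The relevant errors are thus at most $Cc\log^6(e/c)\,\eps$, which is at most $\eps$ for a small universal $c$. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}

Given $A$, the strategies $x_t$ and $y_t$ are independent. So the expected regret in round $t$ is at most the expected sub-optimality gap of $\E[x_t\mid A]$. For $t\ge\rho^{-2}$, Theorem~\ref{thm:gauss} with $\omega=t^{-1/2}$ bounds it by $C\Lambda\log^6(8mT)/t$. For smaller $t$, it is at most twice the expected largest entrywise error, which is at most $C\sqrt{\log(8m)/t}$. These early rounds contribute at most $C\sqrt{\log(8m)}/\rho$ in total. Summing over $t$ completes the proof. \qed

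\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose two entries $(i_1,j)$ and $(i_2,j)$ of one column that together receive at most $k$ queries in expectation, whatever the matrix. For an arbitrary algorithm, any two will do. For a non-adaptive one, take the least queried column and its two least queried entries.

Let $\bar A$ equal $1$ in the rest of column $j$, equal $-1$ in the rest of rows $i_1$ and $i_2$, and equal $0$ elsewhere, including at the two chosen entries. Write $A_{i_1j}=a+t$ and $A_{i_2j}=a-t$. Then $a$ and $t$ are independent $\cN(0,\rho^2/2)$ variables. With probability at least $1-2me^{-1/(32\rho^2)}\ge1/2$, we have $|a|\le1/4$ and all other entries are within $1/4$ of those of $\bar A$. This event is independent of $t$. Fix such values, and call the matrix $A(t)$.

Put $u=1/(4\sqrt k)\le\rho/4$. For $0<|t|\le3u$, the smaller of the two chosen entries is a strict saddle point, so $V(A(t))=a-|t|$. On this interval the density of $t$ is at least $c/\rho$. The laws of the transcript under $A(t)$ and $A(t')$ have Kullback--Leibler divergence at most $k(t-t')^2/2$. By Pinsker's inequality, their total variation distance is at most $1/4$ when $|t-t'|\le2u$.

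\emph{Value error.} For a fixed output, $X(t)=\wh x^\top A(t)\wh y-V(A(t))$ is the sum of $|t|$ and an affine function of $t$. So for $|t|\le u$,
\[
|X(t-2u)|+2|X(t)|+|X(t+2u)|\ge|t-2u|-2|t|+|t+2u|\ge2u .
\]
The three laws of the output, at $t-2u$, $t$ and $t+2u$, have a common part of mass at least $1/2$. Let $g(t)$ be the expectation of $|X(t)|$ under $A(t)$. Then $g(t-2u)+2g(t)+g(t+2u)\ge u$. Integrating over $|t|\le u$ gives $\int_{-3u}^{3u}g(t)\,dt\ge u^2$. Therefore $\Val\ge cu^2/\rho\ge c/(\rho k)$.

\emph{Bias.} Repeat this argument with $\wh y$ replaced by the pure strategy $j$. This strategy is optimal, so $X(t)\ge0$. Then $g(t)=(A^\top\E[\wh x\mid A])_j-V(A)$, which is at most the duality gap of the mean strategies. Hence $\Bias\ge c/(\rho k)$.

\emph{Distance.} Let $\bar x(t)$ be the mean of $\wh x$ under $A(t)$, and let $0<t\le u$. Row $i_2$ is optimal in $A(t)$, and row $i_1$ is optimal in $A(-t)$. Also
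\[
\bar x_{i_2}(t)+\bar x_{i_1}(-t)\le\bar x_{i_2}(t)+\bar x_{i_1}(t)+\tfrac14\le\tfrac54 .
\]
So the distances from $\bar x(t)$ and $\bar x(-t)$ to the respective optimal strategies sum to at least $3/4$. Integrating over $t$ gives $\E\|\E[\wh x\mid A]-x^*(A)\|\ge cu/\rho$. Jensen's inequality gives the comparison with $\Dist$. \qed

\subsection{Proof of Proposition~\ref{prop:realized}}

Let $X=(A^\top\wh x)_1-(A^\top\wh x)_2$ and $t=1/(2\sqrt N)$. Let $D$ have ones in its first column and zeros in its second. Compare the law of $(A,\text{transcript})$ with the law of $(A-tD,\text{transcript})$, where in both the transcript is generated from $A$. By the chain rule, their Kullback--Leibler divergence is at most $t^2/\rho^2+Nt^2/2\le3/8$. So $X$ and $X-t$ are within total variation distance $1/2$. The events $\{|X|<t/2\}$ and $\{|X-t|<t/2\}$ are disjoint, and therefore $\Pr[|X|\ge t/2]\ge1/4$.

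With probability at least $19/20$ we have $\rho\|G\|_{\max}\le1/4$. The NE is then fully mixed, and both entries of $y^*$ are at least $1/4$. In that case $\wh x^\top Ay^*=V(A)$, so
\[
\Gap_A(\wh x,\wh y)\ge\max_j(A^\top\wh x)_j-\wh x^\top Ay^*\ge|X|/4 .
\]
Thus the gap is at least $t/8=1/(16\sqrt N)$ with probability at least $1/4-1/20=1/5$. \qed

\end{document}
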